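# Tree Projections and Joins of Views: Inapproximability and Time–Width Trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

A constraint satisfaction problem (CSP) is easy to solve once its constraints are covered by a tree of clusters, each contained in an available view. Such a tree projection is NP-hard to find. We ask whether, when one exists, we can at least find a tree whose clusters are each covered by $k$ views. A constant $k$ suffices for the views that define generalized hypertree width. For arbitrary views, we show that no constant suffices unless P = NP, even with binary constraints and fractional covers. Under the same assumption, no polynomial-time algorithm can guarantee clusters with polynomially many projected solutions, even by inspecting the data.

We also give algorithms that nearly match our lower bounds. Let $n$ be the number of variables and $N$ the number of variables and views. Any fixed $k$ is achievable in time $2^{O(n^{1/\lceil k/2\rceil}\log^2N)}$, while the Exponential Time Hypothesis (ETH) excludes time $2^{O(n^{1/k-\varepsilon})}N^{O(1)}$. Under ETH, for each fixed $d\ge2$, the best $k$ achievable in time $2^{O(\log^dN)}$ is $\Theta(\log n/(d\log\log n))$. In polynomial time, $k$ can be made logarithmic in the largest arity of a view.

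## 1 Introduction

### 1.1 Solving Constraints with Views

Suppose that a CSP instance comes with a collection of *views*, that is, subproblems whose solutions have already been computed. A *tree projection* [10] is a tree decomposition of the instance in which every bag lies inside a view. Projecting the views onto the bags gives an equivalent acyclic instance, on which optimization, ranking and counting are done by dynamic programming.

Deciding whether a tree projection exists is NP-complete [13]. This has led to algorithms that use its existence without ever constructing it. Local consistency does so for satisfiability [8, 15]. Gottlob, Greco and Scarcello [11] do so for optimization, with a running time that is fixed-parameter polynomial in the size of the objective function. They also give polynomial-time and parallel algorithms for the case where a tree projection is supplied.

### 1.2 Approximate Tree Projections

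NP-completeness does not by itself show that we must do without a decomposition. For fixed $k$, the join of $k$ views has polynomial size. Hence a decomposition whose bags are each covered by $k$ views is as good as a tree projection, up to a polynomial factor. We say that it has *width* at most $k$, and ask:

> If a tree projection exists, can a decomposition of constant width be computed in polynomial time?

A positive answer would make dynamic programming available for every instance that has a tree projection. The familiar special cases suggest such an answer. When the views are the unions of $w$ constraint scopes, for fixed $w$, exact recognition is NP-hard [12, 13]. However, a decomposition with $3w+1$ scopes per bag, and so with four views per bag, can be found in polynomial time [2]. Bounded fractional hypertree width can be approximated, too [18, 19].

These algorithms rely on constraint scopes being cliques of the primal graph: after a separator is removed, a scope meets at most one component. An arbitrary view can meet all of them. To our knowledge, the only lower bound known for arbitrary views is the hardness of width 1, which leaves even width 2 open.

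### 1.3 Contributions

Let $n$ be the number of variables, $m$ the number of views, and $N=n+m$.

▷ We answer the question in the negative, unless P = NP. For every fixed $k$, it is NP-hard to distinguish instances with a tree projection from instances in which every tree decomposition has a bag of *fractional* cover number greater than $k$ (Theorem 4.6).

▷ We show that the obstacle does not come from measuring bags by covers. Unless P = NP, no polynomial-time algorithm maps every instance with a tree projection to a tree decomposition whose bags have polynomially many projected solutions. This holds even if the algorithm reads the data (Theorem 4.7).

▷ We show how width is traded against time. Our algorithms either return a decomposition of the stated width or correctly report that no tree projection exists. For fixed $k$, width $k$ is achieved in time $2^{O(n^{1/\lceil k/2\rceil}\log^2N)}$, whereas ETH excludes time $2^{O(n^{1/k-\varepsilon})}N^{O(1)}$. For fixed $d\geq 2$, the best width achievable in time $2^{O(\log^dN)}$ is $\Theta(\log n/(d\log\log n))$ under ETH (Theorem 4.6 and Corollary 5.5).

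▷ We give a polynomial-time algorithm of the same kind that achieves width $O(\log\Delta)$ when views have at most $\Delta$ variables (Theorem 5.6).

**Organization.** Sections 2 and 3 fix the notation and the notions of width. Section 4 presents the lower bounds, and Section 5 the algorithms. Section 6 discusses related work, and Section 7 states the gaps that remain. The soundness of the reduction is proved in the Appendix.

## 2 Preliminaries

**Constraints and Views.** We use the setting of [11]. A CSP instance is a conjunction of atoms $\Phi$ together with a database DB. For a set $W$ of variables, $\Phi^{\rm DB}[W]$ is the set of restrictions of its solutions to $W$. A view set $\mathcal V$ is a set of atoms that includes, for each atom of $\Phi$, a *base view* over the same variables. A database DB′ for the views is *legal* if the relation of each view $w$ contains $\Phi^{\rm DB}[w]$, and the relation of each base view is contained in that of its constraint. We identify a view with its set of variables.

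**Tree Decompositions.** The *primal graph* $G$ of $\Phi$ joins two variables when they share an atom. A *tree decomposition* $(T,\chi)$ of $G$ assigns a *bag* $\chi(t)$ of variables to each vertex $t$ of a tree $T$. Every edge of $G$ must lie in a bag, and the bags containing any given variable must form a nonempty subtree. We use three standard facts.

- **(T1)** If the variables of a set pairwise share a bag, then some bag contains the whole set.
- **(T2)** Let $f=\{t,t'\}$ be an edge of $T$. A connected set of variables that avoids $\chi(t)\cap\chi(t')$ occurs in the bags of only one component of $T-f$.
- **(T3)** Intersecting all bags with a set $U$ gives a tree decomposition of $G[U]$.

A tree projection is usually defined as an acyclic hypergraph that covers the constraint scopes and is covered by the views. Its join tree is a tree decomposition of $G$ with every bag inside a view. Conversely, by (T1), the bags of such a decomposition form a tree projection. We use the two descriptions interchangeably.

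**Complexity Assumption.** By the sparsification lemma [17], ETH is equivalent to the statement that satisfiability of 3-CNF formulas with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$. Logarithms are in base 2.

## 3 Width with Respect to Views

**Definition 3.1.** The *width* of a tree decomposition with respect to $\mathcal V$ is the least $k$ such that every bag is contained in a union of $k$ views. A *fractional cover* of a bag gives nonnegative weights to the views so that, for each variable of the bag, the views containing it have total weight at least 1. The *fractional width* is the least $k$ such that every bag has a fractional cover of total weight at most $k$. □

Tree projections are the decompositions of width 1, and fractional width never exceeds width. A given decomposition of constant fractional width is still enough for polynomial-time evaluation [16]. We therefore prove lower bounds for fractional width and upper bounds for width.

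**Example 3.2.** Let $G$ be the cycle $X_1X_2X_3X_4$, with the base views and the views $\{X_1,X_2,X_3\}$ and $\{X_2,X_3,X_4\}$. Every triangulation of the cycle has a triangle that lies in no view, so the least width is 2. Adding the view $\{X_1,X_3,X_4\}$ lowers it to 1. ◁

For a function $\omega$ on variables, write $\omega(W)=\sum_{X\in W}\omega(X)$. The following is weak linear programming duality.

**Lemma 3.3.** *If $\omega\ge0$ and $\omega(w)\le\beta$ for every view $w$, then every fractional cover of a bag $W$ has total weight at least $\omega(W)/\beta$.*

*Proof.* For a fractional cover $\gamma$, we have $\omega(W)\le\sum_w\gamma(w)\,\omega(w)\le\beta\sum_w\gamma(w)$. ∎

## 4 Inapproximability of Tree Projections

### 4.1 Label Cover

A *Label Cover* instance $L$ has a bipartite multigraph with sides $A,B$ and edge set $E$, alphabets $\Sigma_A$ and $\Sigma$, and a map $\pi_e:\Sigma_A\to\Sigma$ for each edge $e$. We call the elements of $S=A\cup B$ *sites*, and assume that none is isolated. A labeling $\varphi$ gives the sites of $A$ labels in $\Sigma_A$ and those of $B$ labels in $\Sigma$. It satisfies an edge $e=(a,b)$ if $\pi_e(\varphi(a))=\varphi(b)$. The *value* of $L$ is the largest fraction of edges satisfied by a labeling. Its *size* is $s=|S|+|E|$.

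For a site $c$, let $\Sigma_c$ be its alphabet and $E(c)$ its set of edges. Let $\pi_{c,e}$ be $\pi_e$ if $c\in A$, and the identity if $c\in B$. The maps may be partial, in which case every condition on an undefined value counts as false.

**Proposition 4.1.**

*(a) (Moshkovitz and Raz [20].) There is a constant $c_0\ge1$ with the following property. Given a 3-CNF formula with $\nu$ clauses and $\delta\in[\nu^{-1/c_0},1/2]$, one can compute, in time polynomial in $\nu$ and $2^{\delta^{-c_0}}$, an instance $L$ with*
$$s\le\nu^{1+o(1)}\delta^{-c_0},\qquad|\Sigma|\le\delta^{-c_0},\qquad|\Sigma_A|\le2^{\delta^{-c_0}}.$$
*Its value is 1 if the formula is satisfiable, and at most $\delta$ otherwise.*

*(b) ([3, 21], see [9].) For every fixed $\delta>0$, distinguishing value 1 from value at most $\delta$ is NP-hard on instances whose alphabet sizes and degrees are bounded by a constant depending on $\delta$.*

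### 4.2 The Reduction

Given $L$ and integers $r,q\ge1$, we build a graph $G$ and a view set $\mathcal V$. The corresponding formula has one binary constraint for each edge of $G$.

The construction has $r$ nested levels. At each level, a decomposition can separate the sites cheaply by following a satisfying labeling. Otherwise it must spend an extra view on that level. The levels are arranged so that these costs add up in a single bag.

An *address* is a sequence $z=(z_1,\dots,z_r)\in S^r$. A *prefix* is a sequence $p$ of $|p|\le r$ sites, and $p|_j$ denotes its first $j$ entries.

**Spiders.** For each address $z$, the graph contains a tree $G_z$, called a *spider*. It has the following parts.

- There is a *hub* $H_z$, adjacent to $r+1$ *knees*.
- For each knee, each $j\in\{1,\dots,r\}$, each $e\in E(z_j)$, and each $\Lambda\subseteq\Sigma$ with $|\Lambda|<q$, there is a path attached to that knee. We call it a *leg of type $(j,e,\Lambda)$*.
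- Starting next to the knee, this leg has one variable with *mark* $(e,y)$ for each $y\in\Sigma\setminus\Lambda$, in any order. It ends with an unmarked variable, its *tip*.

The leg and its variables have *level* $j$. Hubs and knees have no level.

**Cross Edges.** Join the tip of a leg of type $(j,e,\Lambda)$ in $G_z$ to the tip of a leg of type $(j,e,\Lambda')$ in $G_{z'}$ whenever
$$z|_{j-1}=z'|_{j-1},\qquad z_j\text{ and }z'_j\text{ are the two ends of }e,\qquad\Lambda\cap\Lambda'=\emptyset .$$
A leg of type $(j,e,\Lambda)$ stands for the statement "the label carried by $e$ is in $\Lambda$". Cross edges join contradictory statements.

**Views.** For a prefix $p$ with $|p|<r$, let $\mathit{Full}(p)$ be the set of variables of level $|p|+1$ in the spiders whose addresses extend $p$.

Now let $p$ be a prefix of length $j\ge1$ with last entry $c$, and let $x\in\Sigma_c$. We define $\mathit{Cut}(p,x)$ by going through all legs of type $(j,e,\Lambda)$ in the spiders whose addresses extend $p$.

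- If $\pi_{c,e}(x)\in\Sigma\setminus\Lambda$, include the variable of the leg with mark $(e,\pi_{c,e}(x))$.
- If $\pi_{c,e}(x)\in\Lambda$, include all tips joined to the tip of the leg by cross edges.

Two properties follow directly from the definition of cross edges.

- **(C1)** $\mathit{Cut}(p,x)\subseteq\mathit{Full}(p|_{j-1})$.
- **(C2)** If $z$ extends $p$, then the variables of $G_z$ in $\mathit{Cut}(p,x)$ are exactly those of level $j$ with a mark of the form $(e,\pi_{c,e}(x))$. In particular, none is a tip.

For a prefix $p$ and labels $\mathbf x=(x_1,\dots,x_{|p|})$ with $x_i\in\Sigma_{p_i}$, put
$$\mathit{Border}(p,\mathbf x)=\bigcup_{i=1}^{|p|}\mathit{Cut}(p|_i,x_i).$$
For all choices of $\mathbf x$, the set $\mathcal V$ contains:

- the *inner views* $\mathit{Border}(p,\mathbf x)\cup\mathit{Full}(p)$, for each prefix $p$ with $|p|<r$;
- the *leaf views* $\mathit{Border}(z,\mathbf x)\cup f$, for each address $z$ and each edge $f$ of $G_z$.

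Every spider edge lies in a leaf view, and every cross edge lies in an inner view. So the base views, which we also add, are subsets of other views and can be ignored.

**Example 4.2.** Let $\Sigma=\{1,2,3\}$. Two adjacent legs with $\Lambda=\{1\}$ and $\Lambda'=\{2\}$ form the path
$$\text{knee}-(e,2)-(e,3)-\text{tip}-\text{tip}'-(e,3)-(e,1)-\text{knee}'.$$
If both sites put label 1 on $e$, the left spider is cut off at $\text{tip}'$ and the right one at $(e,1)$. These cuts are compatible. If the left site uses 1 and the right site uses 2, each spider keeps its entire leg, although the two tips are adjacent. ◁

**Lemma 4.3.** *Let $\sigma=\max(|\Sigma_A|,|\Sigma|)$. The construction satisfies*
$$n\le7r^2(|\Sigma|+1)^q\,s^r,\qquad m\le2n\sigma^r+n^2,$$
*and takes time polynomial in $n$ and $\sigma^r$.*

*Proof.* There are $(r+2)|S|^r$ hubs and knees. There are at most $(|\Sigma|+1)^{q-1}$ sets $\Lambda$, and for each of them there are $r(r+1)\cdot2|E|\cdot|S|^{r-1}$ legs. A leg has at most $|\Sigma|+1$ variables. This gives the bound on $n$. There are at most $n\sigma^r$ inner views, $n\sigma^r$ leaf views and $n^2$ base views, and each can be listed directly. ∎

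### 4.3 Completeness and Soundness

**Lemma 4.4.** *If $L$ has value 1, then $(G,\mathcal V)$ has a tree projection.*

*Proof.* Let $\varphi$ satisfy all edges. For each edge $e$, let $y_e$ be the common value of $\pi_{c,e}(\varphi(c))$ at its two ends $c$. Write $\mathit{Border}(p)$ for the border of $p$ with the labels given by $\varphi$.

Call a leg of type $(j,e,\Lambda)$ *true* if $y_e\in\Lambda$, and *false* otherwise. A false leg has a variable with mark $(e,y_e)$. The *body* of a spider consists of its hub, its knees, its true legs, and the part of each false leg strictly before that variable. A body is a subtree of its spider. Let $R$ be the union of all bodies.

No cross edge joins two true legs, and tips of false legs are outside $R$. It follows that every set $\mathit{Border}(p)$ is disjoint from $R$. Moreover, every neighbor of the body of $G_z$ outside that body lies in $\mathit{Border}(z)$.

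Take the tree of all prefixes of length less than $r$, with bags
$$\chi(p)=\mathit{Border}(p)\cup(\mathit{Full}(p)\setminus R).$$
For each address $z$, take a tree decomposition of the body of $G_z$ whose bags are its edges. Add $\mathit{Border}(z)$ to all these bags, and attach this tree below $z|_{r-1}$. Every bag now lies in a view.

An edge with an endpoint in the body of $G_z$ is covered by a bag of the tree attached for $z$. Any other edge lies in $\mathit{Full}(p)\setminus R$ for some $p$.

It remains to check connectedness. A variable of a body occurs only in the decomposition of that body. A variable $X\notin R$ belongs to $\mathit{Full}(p)$ for exactly one $p$, and it occurs in $\chi(p)$. By (C1), its other occurrences come from sets $\mathit{Cut}(p',\cdot)$ with $p'$ a child of $p$. Each such set occurs in all bags of the subtree for $p'$. Hence the occurrences of $X$ are connected. ∎

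**Lemma 4.5.** *Suppose that $L$ has value at most $1/q^2$. For every tree decomposition of $G$, there are a bag, a spider, and a function $\omega\ge0$ supported on their intersection, such that:*

1. *the total weight is $r+1$;*
2. *every view has weight at most $1+r/q$;*
3. *every nonzero weight is $1/i$, for an integer $i$ no larger than the size of the spider.*

*In particular, the fractional width is at least $(r+1)/(1+r/q)$.*

*Proof Idea.* No view contains two knees, so we may assume that every spider has two knees separated by an edge of the decomposition tree. The corresponding separator contains the hub. If, at some level, every site has a spider whose separator agrees well with a few labels, then these labels yield a labeling of value greater than $1/q^2$. Descending through the levels, we thus find a spider whose separator agrees with no label well at any level. We put one unit of weight on its hub and one unit on each level. The full proof is in the Appendix. ∎

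### 4.4 Lower Bounds

Let $\text{Gap}(k)$ be the problem of distinguishing pairs $(G,\mathcal V)$ that have a tree projection from pairs all of whose tree decompositions have fractional width greater than $k$. Suppose an algorithm finds a decomposition of fractional width at most $k$ whenever a tree projection exists. Then it solves $\text{Gap}(k)$: run it for its time bound and check the output by linear programming.

**Theorem 4.6.** *The following hold even for binary constraints.*

1. *For every fixed integer $k\ge1$, $\text{Gap}(k)$ is NP-hard.*
2. *Under ETH, for every fixed integer $k\ge1$ and every $\varepsilon>0$, $\text{Gap}(k)$ cannot be solved in time $2^{O(n^{1/k-\varepsilon})}N^{O(1)}$.*
3. *There is a constant $\eta>0$ such that, under ETH and for every fixed $d\ge1$, $\text{Gap}\big(\eta\log n/(d\log\log n)\big)$ cannot be solved in time $2^{O(\log^dN)}$.*

*Proof.* Start from a 3-CNF formula with a sufficiently large number $\nu$ of clauses. Apply Proposition 4.1(a) with $\delta=1/q^2$, and then the reduction. Satisfiable formulas yield a tree projection by Lemma 4.4.

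For (1) and (2), take $r=k$ and $q=2k^2$. By Lemma 4.5, unsatisfiable formulas yield fractional width at least
$$\frac{k+1}{1+1/(2k)}=k+\frac{k}{2k+1}\ge k+\frac13.\tag{$*$}$$
The alphabets have constant size. So the reduction takes polynomial time, $n\le\nu^{k+o(1)}$, and $m=O(n^2)$. This proves (1). An algorithm as in (2) would decide satisfiability in time $2^{o(\nu)}$.

For (3), let $\gamma=1/(8c_0d)$, $k=\lceil\nu^\gamma\rceil$, and $r=q=2k$. Unsatisfiable formulas yield fractional width at least $k+1/2$. We have $\delta^{-c_0}=O(\nu^{1/(4d)})$, so Proposition 4.1(a) applies, $s\le\nu^2$, and $|\Sigma|+1\le\nu$. Lemma 4.3 gives
$$\log n\le7k\log\nu,\qquad\log N=O(\log n+r\delta^{-c_0})=O(\nu^{1/(2d)}).$$
Thus the reduction and the assumed algorithm together take time $2^{O(\sqrt\nu)}$. Since $t/\log t$ is increasing for $t\ge3$,
$$\frac{\log n}{\log\log n}\le\frac{7k\log\nu}{\log(7k\log\nu)}\le\frac{7k}{\gamma}=56\,c_0\,d\,k .$$
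Hence $\eta=1/(56c_0)$ works. ∎

A bag with a large cover number may still have few solutions on a particular database. One could therefore hope to choose the decomposition by looking at the data. This fails as well.

**Theorem 4.7.** *Fix $k\ge1$. Unless P = NP, there is no polynomial-time algorithm that, given $I=(\Phi,{\rm DB},\mathcal V,{\rm DB}')$ with a legal DB′ and admitting a tree projection, always returns a tree decomposition with $|\Phi^{\rm DB}[\chi(t)]|\le\|I\|^k$ for all $t$. This holds even if the constraints are binary and every view stores exactly the projection of the solutions.*

*Proof.* We may take $k$ to be an integer. Apply the reduction, with $r=k$ and $q=2k^2$, to the instances of Proposition 4.1(b) with $\delta=1/q^2$. Spiders now have constant size. So there is a constant integer $\ell$ such that the weights in Lemma 4.5, divided by $1+r/q$, are multiples of $1/\ell$.

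Let $\Omega$ be the set of all functions $\omega$ that take values in $\{0,1/\ell,\dots,1\}$, are supported on a single spider, and satisfy $\omega(w)\le1$ for every view $w$. It has $O(n)$ elements and can be listed in polynomial time.

Add a new variable $X_0$, adjacent to all others. Put it into every inner and leaf view, and add the new base views. A tree projection is preserved by adding $X_0$ to all bags. Conversely, deleting $X_0$ from any tree decomposition of the new graph gives one of $G$.

For an integer $D$, let $\mathit{Sol}$ be the set of assignments that give $X_0$ a value $\omega\in\Omega$ and give each other variable $X$ a value in $\{1,\dots,D^{\ell\omega(X)}\}$. Give every constraint and every view the corresponding projection of $\mathit{Sol}$. The constraints involving $X_0$ already define $\mathit{Sol}$, so it is the set of solutions, and DB′ is legal. Every relation has at most $|\Omega|D^\ell$ tuples, and can be listed one $\omega$ at a time. Therefore $\|I\|\le n^{O(1)}D^\ell\log D$. Choosing $D$ to be a sufficiently large fixed power of $n$, we get a polynomial-time construction with
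$$D^{\ell(k+1/3)}>\|I\|^k .$$

For every set $W$ of variables and every $\omega\in\Omega$, we have $|\Phi^{\rm DB}[W]|\ge D^{\ell\omega(W)}$, where $\omega(X_0)=0$. Run the assumed algorithm for its time bound. Accept if it returns a tree decomposition with $\omega(\chi(t))<k+1/3$ for all $t$ and all $\omega\in\Omega$. If $L$ has value 1, the guarantee of the algorithm forces acceptance. If $L$ has value at most $1/q^2$, then Lemma 4.5 and $(*)$ force rejection. ∎

## 5 Approximation Algorithms

The exact problem is hard because we do not know which part of each view to use. We show that, if only $O(K)$ separators are wanted, it is enough to guess their views and the positions of a few variables. Suitable parts of the views are then found by 2-SAT. Throughout this section, put
$$\tau(K)=2^{O(K(\log N+\log^2K))}.$$

### 5.1 Splitting with Two Views per Piece

**Definition 5.1.** Let $\mu\ge0$ be rational weights on the variables, with total $\mu(G)>0$, and let $K\ge2$ be an integer. A set of variables is *heavy* if its weight exceeds $\mu(G)/K$. A *$(\mu,K)$-split* is a tree decomposition $(T,\chi)$ together with a *guard* $W_t$ for each vertex $t$, each guard being a union of at most two views, such that:

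- **(S1)** $\chi(t)\cap\chi(t')\subseteq W_t$ whenever $t$ and $t'$ are adjacent;
- **(S2)** no connected component of $G[\chi(t)\setminus W_t]$ is heavy.

The components in (S2) are the *pieces* at $t$. □

Under (S1), a variable of $\chi(t)\setminus W_t$ occurs in no other bag, so all its neighbors are in $\chi(t)$. Hence (S1) alone implies that *every piece at $t$ is a connected component of $G-W_t$*.

**Lemma 5.2.** *If a tree projection exists, then there is a $(\mu,K)$-split with at most $6K$ vertices.*

*Proof.* Root a decomposition of width 1, duplicating bags so that every vertex has at most two children. Charge the weight of each variable to the highest vertex containing it.

Process the tree bottom-up. Select a vertex if its charge, plus the charge of the descendants reachable from it through unselected vertices only, exceeds $\mu(G)/K$. Fewer than $K$ vertices are selected, and every component of unselected vertices has charge at most $\mu(G)/K$. Now select the root as well, and close the selection under least common ancestors. At most $2K$ vertices are then selected. There are at most $4K$ components of unselected vertices. Each has one selected neighbor above it and at most one below it.

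Contract each such component into one vertex, taking the union of its bags. Give each selected vertex a view containing its bag as guard. Give each contracted vertex the union of the guards of its neighbors. Then (S1) holds. A selected vertex has no pieces. A variable in a piece at a contracted vertex does not occur in the bag of the parent, so it was charged inside the contracted component. This gives (S2). ∎

**Lemma 5.3.** *For weights of polynomial bit size, one can, in time $\tau(K)$, either compute a $(\mu,K)$-split or correctly report that no tree projection exists.*

*Proof.* Enumerate all rooted trees $T$ with at most $6K$ vertices, with all choices of guards. There are $N^{O(K)}$ possibilities. For each, do the following.

*Hitting the heavy components.* Each graph $G-W_t$ has fewer than $K$ heavy components, so there are at most $6K^2$ in all. In any nonempty family of heavy sets, some variable belongs to more than a $1/K$ fraction of the sets, by averaging with respect to $\mu$. The greedy algorithm therefore finds a set $Z$ of $O(K\log K)$ variables that meets all the heavy components. Enumerate the $2^{O(K\log^2K)}$ maps $\zeta$ from $Z$ to the vertices of $T$.

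*Placing the edges.* An *item* is an edge of $G$ or a singleton $\{X\}$. We seek a placement of the items at vertices of $T$ such that:

1. $\{X\}$ is placed at $\zeta(X)$, for each $X\in Z$;
2. if two items share a variable $X$, then $X\in W_t\cap W_{t'}$ for every edge $\{t,t'\}$ on the path between their places.

This is a 2-SAT problem. For each item $h$ and non-root vertex $t$, let the Boolean variable $b_{h,t}$ say that $h$ is placed in the subtree of $t$. Require that $b_{h,t}$ implies the corresponding variable of the parent of $t$ (unless that is the root), and that the variables of siblings exclude each other. The solutions of these clauses are exactly the placements. Condition 1 consists of unit clauses. Condition 2 says that $b_{h,t}\leftrightarrow b_{h',t}$ whenever $h\cap h'\not\subseteq W_t\cap W_{t'}$, where $t'$ is the parent of $t$.

If the formula is satisfiable, take any solution. Put each variable into the bags of the smallest subtree that contains the places of all its items. This is a tree decomposition $(T,\chi)$, and it satisfies (S1) by condition 2. Return it if it satisfies (S2). If nothing is ever returned, report that there is no tree projection.

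*Correctness.* Suppose a tree projection exists, and let $(T,\chi^*)$ be the split of Lemma 5.2, with its guards. Place every item in a bag of $\chi^*$ containing it, and let $\zeta(X)$ be the place of $\{X\}$. This placement satisfies conditions 1 and 2, the latter by connectedness and (S1). So, for these choices, the algorithm obtains some $(T,\chi)$.

Suppose that $\chi$ has a heavy piece $C$ at $t$. Then $C$ is a heavy component of $G-W_t$, so it contains some $X\in Z$. Since $X$ occurs only in $\chi(t)$, we have $\zeta(X)=t$. Thus $X\in\chi^*(t)\setminus W_t$. The piece of $\chi^*$ at $t$ that contains $X$ is also a component of $G-W_t$, so it equals $C$. This contradicts (S2) for $\chi^*$. ∎

By (T3), a negative report on an induced subgraph is also correct for $G$. Both algorithms below stop as soon as they receive one.

### 5.2 Trading Time for Width

**Theorem 5.4.** *Let $K\ge2$ and $j\ge1$ be integers with $n\le K^j$. In time $\tau(K)$, one can either compute a decomposition of width at most $2j-1$ or correctly report that no tree projection exists.*

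*Proof.* If $n\le K$, try all elimination orderings of the variables. This finds a tree projection if there is one, because every tree decomposition has an elimination ordering whose bags are subsets of its own.

Otherwise, apply Lemma 5.3 with unit weights. Every piece $C$ has at most $K^{j-1}$ variables, so we can recursively decompose $G[C]$ with width at most $2j-3$. Replace each bag $\chi(t)$ by $\chi(t)\cap W_t$. For each piece $C$ at $t$, add $\chi(t)\cap W_t$ to all bags of the decomposition of $G[C]$, and attach it to $t$.

The variables of $C$ occurred only in $\chi(t)$, and their neighbors outside $C$ lie in $\chi(t)\cap W_t$. So the result is a tree decomposition, of width at most $2j-1$. Calls at the same depth concern disjoint sets of variables, so there are $O(n\log n)$ calls. ∎

**Corollary 5.5.** *One can either compute a decomposition of the following width or correctly report that no tree projection exists:*

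1. *width $k$ in time $2^{O(n^{1/\lceil k/2\rceil}\log^2N)}$, for every integer $k\ge1$;*
2. *width $1+4\log n/(d\log\log n)$ in time $2^{O(\log^dN)}$, for every fixed $d\ge2$ and $n\geq 4$.*

*Proof.* For (1), take $j=\lceil k/2\rceil$ and $K=\max(2,\lceil n^{1/j}\rceil)$. For (2), take $K=\lceil\log^{d-1}n\rceil$ and $j=\lceil\log_Kn\rceil$. ∎

### 5.3 Width in Terms of Arity

The previous algorithm keeps every guard until the end of the recursion. To release old guards, we give their variables weights that grow with age, which forces later splits to disperse them.

**Theorem 5.6.** *Suppose that every view has at most $\Delta$ variables, and let $\lambda\ge2$ be an integer. In time $\tau(4\lambda)$, one can either compute a decomposition of width at most $2\lfloor\log_\lambda(4\Delta)\rfloor+4$ or correctly report that no tree projection exists. For fixed $\lambda$, the running time is polynomial.*

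*Proof.* A recursive call receives sets $F\subseteq U$ of variables and a nonnegative integer $\mathit{age}(X)$ for each $X\in F$. It returns a decomposition of $G[U]$ with a bag containing $F$. We maintain two invariants:

- the variables of $F$ of any one age are covered by two views;
- $\sum_{X\in F}\lambda^{\mathit{age}(X)}\le4\Delta$.

Together they show that $F$ is covered by $2\lfloor\log_\lambda(4\Delta)\rfloor+2$ views. Initially, $U$ contains all variables and $F$ is empty.

If $U=F$, return a single bag. Otherwise, let $\mu(X)=\lambda^{\mathit{age}(X)}/(4\Delta)$ on $F$, and $\mu(X)=1/|U\setminus F|$ on $U\setminus F$. The total weight is at most 2. Compute a $(\mu,4\lambda)$-split of $G[U]$. Every piece $C$ has weight at most $1/(2\lambda)$, so
$$\sum_{X\in C\cap F}\lambda^{\mathit{age}(X)+1}\le2\Delta,\qquad|C\setminus F|\le|U\setminus F|/4 .$$

Write $B_t=\chi(t)\cap W_t$, and replace the bag of $t$ by $B_t\cup F$. For each piece $C$ at $t$, make a call with
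$$U'=C\cup B_t,\qquad F'=(C\cap F)\cup B_t .$$
In this call, the variables of $C\cap F$ are one step older, and those of $B_t$ have age 0. Both invariants are preserved, since $B_t$ is covered by two views and $|B_t|\le2\Delta$. Attach the returned decomposition to $t$ at a bag containing $F'$.

An edge of $G[U]$ that lay in $\chi(t)$ now lies in $B_t$ or in one of the sets $U'$. A returned decomposition shares only variables of $F'$ with the rest, and $F'\subseteq B_t\cup F$. So we obtain a tree decomposition of the stated width. The sets $U\setminus F$ at the same depth are disjoint and shrink geometrically, so Lemma 5.3 is invoked $O(n\log n)$ times. ∎

## 6 Further Related Work

**Tree Projections.** The closest earlier result is the NP-completeness theorem of Gottlob, Miklós and Schwentick [13], where the hardness also comes from choosing subsets of the available hyperedges. Theorem 4.6 replaces its gap between widths 1 and 2 by an arbitrary constant, and extends it to fractional covers. The least width in the sense of Definition 3.1 is Adler's generalized hypertree width of a hypergraph pair [1]. Adler also defines a tractable variant of it. Greco and Scarcello [14] give the tractable class of greedy tree projections, and show that the exact problem is fixed-parameter tractable in the arity of the views. By Theorem 4.6, unless P = NP, no polynomial-time method of this kind captures all tree projections when it is run on joins of a constant number of views.

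**Approximating Width Parameters.** Treewidth has constant-factor hardness results of its own [5, 6]. They concern instances whose optimum grows with the input, since treewidth is computable in polynomial time when it is bounded. Likewise, bounded generalized or fractional hypertree width can be approximated by a constant in polynomial time [2, 18, 19]. Our lower bounds hold when the optimum is 1.

**Techniques.** Decoding short lists into a labeling is a standard use of Label Cover, as in [9]. Near-linear PCPs have been used to obtain trade-offs between time and approximation for other problems, for instance in [7]. Our algorithms follow the recursive separator scheme of [4, 22], and the closure under least common ancestors in Lemma 5.2 is also standard. Using one balanced separator at a time, that scheme already gives width $O(\log n)$ in polynomial time. What we add to it is the simultaneous split of Lemma 5.3 and the age weights of Theorem 5.6.

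## 7 Conclusion

Unless P = NP, the existence of a tree projection cannot in general be turned, in polynomial time, into a tree decomposition with polynomially many solutions per bag. A polynomial-time method for the whole framework therefore cannot work by choosing one decomposition and materializing its bags. This supports the approach of [8, 11, 15].

Two gaps remain. Under ETH, the best exponent of $n$ for a fixed width $k$ lies between $1/k$ and $1/\lceil k/2\rceil$, and these bounds coincide only for $k=1$. In strictly polynomial time, Theorem 5.4 gives width $\varepsilon\log n+1$ for every fixed $\varepsilon>0$, while our ETH lower bound is $\Omega(\log n/\log\log n)$. We match that bound only in quasi-polynomial time.

## Appendix A: Proof of Lemma 4.5

Let $L$ have value at most $1/q^2$, and let $(T,\chi)$ be a tree decomposition of $G$.

### A.1 A Separator for Each Spider

Suppose first that some bag contains all $r+1$ knees of a spider. Give each of them weight 1. No view contains two knees, so the lemma holds.

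Otherwise, by (T1), every spider $G_z$ has two knees that share no bag. Fix an edge $f_z$ of $T$ such that the two subtrees in which these knees occur lie in different components of $T-f_z$. Let $\mathit{sep}(z)$ be the intersection of the bags at the ends of $f_z$. It contains neither of the two knees. By (T2), it contains the hub $H_z$, which is adjacent to both.

Say that $z$ is *scattered at level $j$* if there is a nonempty set $I\subseteq\mathit{sep}(z)$ of variables of level $j$ in $G_z$ such that
$$|I\cap\mathit{Cut}(z|_j,x)|\le|I|/q\qquad\text{for every }x\in\Sigma_{z_j}.$$

### A.2 Finding a Scattered Address

**Claim A.1.** *For every $j\in\{1,\dots,r\}$ and every prefix $p$ of length $j-1$, there is a site $c$ such that every address extending $(p,c)$ is scattered at level $j$.*

*Proof.* Suppose not. For each site $c$, choose an address $z^c$ that extends $(p,c)$ and is not scattered at level $j$. Let $Q_c$ be the set of variables of level $j$ in $G_{z^c}$ that belong to $\mathit{sep}(z^c)$. For $e\in E(c)$, put
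$$\Lambda(c,e)=\{y\in\Sigma:\ Q_c\text{ contains a variable with mark }(e,y)\}.$$
For $b\in B$, put $\Lambda(b)=\bigcup_{e\in E(b)}\Lambda(b,e)$. Property (C2) gives three facts.

- **(a)** $Q_c$ contains no tip. Otherwise that tip alone would be a set $I$ showing that $z^c$ is scattered.
- **(b)** $|\Lambda(c,e)|<q$. Otherwise let $I\subseteq Q_c$ consist of $q$ variables with marks $(e,y)$ for distinct $y$. Each set $\mathit{Cut}((p,c),x)$ contains at most one of them, so $z^c$ would be scattered.
- **(c)** $|\Lambda(b)|<q$ for $b\in B$. Otherwise let $I\subseteq Q_b$ consist of $q$ variables whose marks have distinct second entries. All maps $\pi_{b,e}$ are the identity, so the same argument applies.

We next show that $\Lambda(a,e)\cap\Lambda(b,e)\neq\emptyset$ for every edge $e=(a,b)$. Choose disjoint components $T_a$ of $T-f_{z^a}$ and $T_b$ of $T-f_{z^b}$ as follows. If the two tree edges coincide, take the two sides of that edge. Otherwise take, for each edge, the side that does not contain the other edge.

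One of the two chosen knees of $G_{z^a}$ occurs only in bags of $T_a$. By (b), this knee has a leg of type $(j,e,\Lambda(a,e))$. The marked variables of the leg have marks $(e,y)$ with $y\notin\Lambda(a,e)$, so they are not in $\mathit{sep}(z^a)$. By (a), neither is its tip. By (T2), the tip therefore occurs only in bags of $T_a$.

In the same way, $G_{z^b}$ has a leg of type $(j,e,\Lambda(b,e))$ whose tip occurs only in bags of $T_b$. The two tips share no bag, so they are not adjacent. By the definition of cross edges, $\Lambda(a,e)$ and $\Lambda(b,e)$ must intersect. Fix a label $y_e$ in their intersection.

For $a\in A$, let $I\subseteq Q_a$ contain one variable with mark $(e,y_e)$ for each $e\in E(a)$. Since $z^a$ is not scattered, (C2) gives a label $x_a$ with $\pi_e(x_a)=y_e$ for more than $|E(a)|/q$ of these edges. Label $a$ with $x_a$, and label each $b\in B$ with a uniformly random element of $\Lambda(b)$. For every edge $e=(a,b)$, the site $b$ receives $y_e$ with probability greater than $1/q$, by (c). The expected fraction of satisfied edges thus exceeds $1/q^2$, a contradiction. ∎

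Apply the claim for $j=1,\dots,r$ in turn, each time extending the prefix by the site it provides. The resulting address $z$ is scattered at every level. Let $I_1,\dots,I_r$ be sets witnessing this.

### A.3 The Weight Function

Give $H_z$ weight 1, give each variable of $I_j$ weight $1/|I_j|$, and give all other variables weight 0. The support lies in $G_z$ and in $\mathit{sep}(z)$, hence in a bag. Properties 1 and 3 of the lemma are immediate.

For property 2, consider an inner or leaf view with prefix $p$ and labels $\mathbf x$. Let $j$ be the length of the longest common prefix of $p$ and $z$. For $i\le j$, the set $\mathit{Cut}(p|_i,x_i)$ contains only variables of level $i$, and has weight at most $1/q$ by the choice of $I_i$. These sets contribute at most $r/q$ in total. We show that the rest of the view has weight at most 1.

Suppose $j=r$. Then the rest of the view is an edge of $G_z$. Either it joins the hub to a knee, or all its endpoints of nonzero weight have the same level. In both cases its weight is at most 1.

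Suppose $j<r$. Then the rest of the view meets $G_z$ only in variables of level $j+1$, which have total weight 1. Indeed:

- $\mathit{Cut}(p|_{j+1},x_{j+1})$, if present, contains only variables of level $j+1$.
- For $i\ge j+2$, the set $\mathit{Cut}(p|_i,x_i)$ misses $G_z$ by (C1), because $z$ does not extend $p|_{i-1}$.
- For an inner view, $\mathit{Full}(p)$ has level $j+1$ if $|p|=j$, and misses $G_z$ otherwise.
- For a leaf view, the additional edge belongs to a different spider.

Hence every view has weight at most $1+r/q$. The bound on the fractional width follows from Lemma 3.3. ∎
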